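# Jensen's force sustains low activity in every dimension on lattices of large excitatory–inhibitory columns

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of excitatory and inhibitory neurons can stay weakly active at couplings where mean-field theory predicts silence. This effect, attributed to "Jensen's force", has been explained by an annealed calculation that ignores space. We study the binary-neuron model of Buendía et al. on a lattice $\mathbb Z^d$ of columns, with all-to-all links within and between adjacent columns. For every $d\ge1$ and every inhibitory fraction in $(0,1/2)$, we prove that activity is self-sustained in an interval of couplings below the mean-field threshold, provided that the connectivity $k$ is large. The interval does not depend on $k$. At each coupling in it, the firing rate is of order $1/k$ and equal-time pair correlations are $O(1/k)$.

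We also describe the upper end of this phase. Let $k\to\infty$ first, and then let the relative distance $\epsilon$ to the threshold vanish. Then $k$ times the rate grows like $\log(1/\epsilon)$ for $d\ge3$, like $\log^2(1/\epsilon)$ for $d=2$, and like $\epsilon^{-1/2}$, up to a logarithmic factor, for $d=1$. In the same limit the Fano factor of large populations diverges. The proofs rest on the observation that Jensen's force acts as a pressure on the boundary of the active region.

---

Cortical neurons keep firing when no stimulus is present. They do so at low rates and with weak pairwise correlations, and this *asynchronous state* is usually explained by a balance between excitation and inhibition [1, 2]. A rival view holds that the cortex works near a critical point [3, 4]. To compare the two, one must know whether self-sustained low activity is a phase in the sense of statistical mechanics, and what happens at its borders.

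Larremore et al. [5] found that inhibition can greatly prolong the activity of a network. Buendía et al. [6] identified the cause: negative inputs are rectified to zero, so fluctuations raise the mean output. They called this excess *Jensen's force*, and the resulting regime the *low-activity intermediate* (LAI) phase. Their evidence consists of simulations on random graphs and a calculation in which neurons redraw their neighbours at every step. They argued that the architecture should matter little. They left open both the behaviour in low dimensions and the nature of the transition at the mean-field threshold. Simulations of a related continuous-time model later showed a similar phase on a two-dimensional lattice [7].

Space creates real difficulties. Nearby neurons share their inputs, so the density obeys no closed equation. Near the threshold the dynamics resembles a critical branching random walk, which in one and two dimensions gathers into dense clumps separated by growing voids. Jensen's force is exponentially small in the clumps and zero in the voids. Inhibition also destroys the monotonicity used in most survival proofs.

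The closest rigorous results concern monotone models. One-dimensional super-Brownian motion with drift $\theta u-u^2$ survives for large $\theta$ and dies for small $\theta$ [8]. With drift $\theta(1-e^{-au})$, which does not fade at high density, it survives for all $\theta,a>0$ [9]. Neither result covers a weak force confined to low densities. Ferrari et al. [10] bounded the growth of a rectified averaging process with additive noise, which has no silent state.

Here we prove that the LAI phase exists on lattices of large columns in every dimension, however small the positive inhibitory fraction is. We then find how the activity grows near the threshold in the limit of large columns. In that limit, vanishing pair correlations coexist with diverging collective fluctuations.

## 1 Models and Results

### 1.1 Minimal model

Each site $x\in\mathbb Z^d$ carries a column of $n$ binary neurons, of which $\alpha n$ are inhibitory. We fix a rational $\alpha\in(0,1/2)$ and take $\alpha n$ to be an integer. Write $y\sim x$ if $|y-x|_\infty\le1$, and put $q=3^d$. Every neuron at $x$ receives a link from every neuron in the columns $y\sim x$. The network is thus hyper-regular in the sense of [6]: each neuron has $k=qn$ inputs, exactly $\alpha k$ of them inhibitory.

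Let $\xi_t(y)$ be the number of active excitatory neurons at $y$ minus the number of active inhibitory ones. Set
$$Z_{t+1}(x)=\sum_{y\sim x}\xi_t(y),\qquad u_{t+1}(x)=\max\{Z_{t+1}(x),0\}.\tag{1}$$
At time $t+1$, each neuron at $x$ is active independently with probability $\min\{1,\gamma u_{t+1}(x)/k\}$. This is the update rule of [6], with coupling $\gamma$.

A *limit state* is a subsequential limit of the time-averaged law of the network started with all neurons active. Limit states exist by compactness, and they are stationary and translation invariant. We write $\bar s$ for the probability that a neuron is active in such a state.

We use the notation
$$Pf(x)=q^{-1}\sum_{y\sim x}f(y),\qquad \langle u,f\rangle=\sum_xu(x)f(x),\qquad u(B)=\langle u,1_B\rangle,$$
and call $u(B)$ the *mass* in $B$. The history $\mathcal F_t$ includes $u_t$, but not the spikes drawn from it. The constants $c,C>0$ may change from line to line and depend only on $d$ and $\alpha$.

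### 1.2 Mean-field approach and large columns

Put $\gamma_c=1/(1-2\alpha)$, $\lambda=\gamma/\gamma_c=1-\epsilon$ and $\bar u=\min\{u,k/\gamma\}$. Then
$$\mathbb E[Z_{t+1}\mid\mathcal F_t]=\lambda P\bar u_t .$$
Mean-field theory therefore predicts silence for $\gamma<\gamma_c$. Counting only excitatory spikes shows that a finite seed does die when $\gamma<\gamma_c^e=1/(1-\alpha)$. Without inhibition these two thresholds coincide. From now on $1/2\le\lambda\le1$.

As $n\to\infty$, the numbers of excitatory and inhibitory spikes at $y$ become independent Poisson variables with means $(1-\alpha)\gamma u_t(y)/q$ and $\alpha\gamma u_t(y)/q$. We denote this model by $n=\infty$. It is still stochastic:
$$u_{t+1}=\lambda Pu_t+\Xi_{t+1}+F_{t+1},\qquad F_{t+1}=\max\{-Z_{t+1},0\}.\tag{2}$$
Given $\mathcal F_t$, the noise $\langle\Xi_{t+1},f\rangle$ has mean zero and variance $q\gamma\langle u_t,(Pf)^2\rangle$. Jensen's force is
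$$J_t=\mathbb E[F_{t+1}\mid\mathcal F_t].$$

### 1.3 Beyond mean field: the LAI phase on lattices

**Theorem 1.** *For every $d\ge1$ and rational $\alpha\in(0,1/2)$, there are $\epsilon_0>0$ and $k_0$ such that the following holds for all $0<\epsilon\le\epsilon_0$ and $k\ge k_0$.*

*(i) Activity started from one excitatory neuron lasts forever with probability at least $c$.*

*(ii) In every limit state, $c\le k\bar s\le C/\epsilon$, and for all $R$,*
$$\mathbb P\big(u\equiv0\text{ on }[-R,R]^d\big)\le Ce^{-cR}.\tag{3}$$

By (3), the low rate does not come from mixing an active state with the silent one.

### 1.4 Jensen's force as a surface pressure

Let $A_t=\{x:u_t(x)>0\}$ be the active region. Let $\partial A_t$ be the set of sites outside $A_t$ that have a neighbour in it. A *failure* occurs at a site of $A_t\cup\partial A_t$ that does not belong to $A_{t+1}$. If $G_{t+1}$ is the indicator of failure, then
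$$1_{A_{t+1}}=1_{A_t}+1_{\partial A_t}-G_{t+1}.\tag{4}$$

**Lemma 1.** *Let $n=\infty$ and $\mu=\sqrt{(1-\alpha)/\alpha}>1$. For $x\in A_t\cup\partial A_t$ and every integer $j$,*
$$\mathbb P(Z_{t+1}(x)=j\mid\mathcal F_t)\le C\mu^j\,\mathbb P(Z_{t+1}(x)=-1\mid\mathcal F_t).$$
*At every site, the conditional expectations of $G_{t+1}$, $F_{t+1}^2$ and $1_{\{F_{t+1}>0\}}$ lie between $cJ_t$ and $CJ_t$.*

*Proof.* The input is a difference of independent Poisson variables with means $(1-\alpha)a$ and $\alpha a$, where $a\ge\gamma/q$. It equals $j$ with probability $e^{-a}\mu^jI_{|j|}(z)$, where $z=2a\sqrt{\alpha(1-\alpha)}\ge c$ and $I_j$ is the modified Bessel function. The inequality follows from $I_0\ge I_1\ge I_2\ge\cdots$ and $I_0=I_2+(2/z)I_1$.

Summing over $j\le0$ shows that $J_t$ and the three expectations are all comparable with the probability of the value $-1$. Outside $A_t\cup\partial A_t$ they all vanish. ∎

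By (4), a boundary either advances or produces failures, and by Lemma 1 failures produce mass. Over a time $L^2$, the branching noise acts on masses of order $L^2$. The force overcomes this noise if the boundary is large.

For $d\ge2$, isoperimetry supplies a large boundary. For $d=1$ it does not, since an interval has only two ends. We show instead that edges break up at many scales. This idea was suggested by the fractal boundary of super-Brownian motion [11], although we do not use that result.

### 1.5 The upper end of the LAI phase

**Theorem 2.** *For $d$ and $\alpha$ as above, there is $\epsilon_1>0$ such that, for each $0<\epsilon\le\epsilon_1$ and all $k\ge k_1(\epsilon)$, every limit state satisfies*
$$\begin{aligned}
c\,\epsilon^{-1/2}&\le k\bar s\le C\epsilon^{-1/2}\log(1/\epsilon) &&(d=1),\\
c\log^2(1/\epsilon)&\le k\bar s\le C\log^2(1/\epsilon) &&(d=2),\\
c\log(1/\epsilon)&\le k\bar s\le C\log(1/\epsilon) &&(d\ge3).
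\end{aligned}$$

The quantity $k\bar s$ is the mean number of active inputs to a neuron. For large columns it diverges at $\gamma_c$, according to a law that depends on the dimension.

### 1.6 Asynchronous and critical features

**Theorem 3.** *(i) Under the assumptions of Theorem 1, in every limit state, the equal-time Pearson correlation of two distinct neurons is at most $C/(\epsilon k)$ in absolute value.*

*(ii) Under the assumptions of Theorem 2, in every limit state, the number $N_R$ of active neurons in a cube of $R^d$ columns satisfies*
$$\frac{\operatorname{Var}N_R}{\mathbb EN_R}\ge cR^2\qquad\text{for }1\le R\le c\,\epsilon^{-1/(d+2)}.$$

Independent neurons would have a Fano factor of at most one. Growth like $R^2$ is the scaling of a critical Gaussian field.

## Conclusions and Discussion

On these lattices the LAI phase has no lower critical dimension. It needs neither a tree-like architecture nor independent inputs: here all neurons of a column receive exactly the same input. Theorem 3 also shows that weak pair correlations and large collective fluctuations can occur in one stationary state.

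Theorem 2 suggests reading the second transition of [6] as a wetting transition. The variable $\sqrt u$ has noise of constant size, and rectification acts on it as a wall. The square roots of our rates are $\epsilon^{-1/4}$ (up to a logarithm), $\log(1/\epsilon)$ and $\sqrt{\log(1/\epsilon)}$. These are the heights familiar from entropic repulsion [10, 12]. The difference is that our noise vanishes on the wall, so the existence of a nontrivial state itself needs proof.

Several questions remain open. We do not treat small $k$, and we give no useful values of $\epsilon_0$ or $k_0$. We do not prove that the limit state is unique, or that $\gamma_c$ is a singular point at fixed $k$. The location and universality class of the lower transition are not determined, and a logarithmic gap remains in Theorem 2 for $d=1$.

## Methods

### Driven processes

Without monotonicity we cannot discard the activity outside a box. We therefore allow arbitrary influence from outside.

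For a cube $D$, let $D^\circ$ be the set of sites whose neighbours all lie in $D$. A process is *driven in $D$* if the columns of $D$ fire according to the model and (1) holds on $D^\circ$. On $D\setminus D^\circ$, the variables $u_t$ may take any adapted nonnegative integer values. We allow $D=\mathbb Z^d$.

A process driven in $D$ is driven in every smaller cube. Identity (4) and Lemma 1 hold on $D^\circ$. We write $Q_a=[-aL,aL]^d\cap\mathbb Z^d$.

### Laplace bounds

We adapt the log-Laplace method for superprocesses; see, for example, [13]. For $n=\infty$ and $f$ finitely supported in $D^\circ$,
$$\mathbb E[e^{-\langle Z_{t+1},f\rangle}\mid\mathcal F_t]=e^{-\langle u_t,\Psi(Pf)\rangle},\tag{5}$$
where
$$\Psi(v)=\frac\gamma q\big[(1-\alpha)(1-e^{-qv})+\alpha(1-e^{qv})\big].$$
Since $\Psi'(0)=\lambda$ and $\Psi''(0)=-q\gamma$, we can fix small constants $\theta,c_0>0$ such that
$$\lambda v(1-Cv)\le\Psi(v)\le v-2c_0v^2\quad(0\le v\le\theta),\qquad C\theta\le\tfrac12 .\tag{6}$$

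**Lemma 2.** *Let $P_*=1_{D^\circ}P$. Let $f\ge0$ be finitely supported in $D^\circ$, with $\sum_{s<r}\lambda^s\|P^sf\|_\infty\le\theta$. For $n=\infty$,*
$$\mathbb E\Big[\exp\Big(-\langle u_{t+r},f\rangle+\tfrac12\sum_{s<r}\lambda^s\langle F_{t+r-s},P_*^sf\rangle\Big)\Bigm|\mathcal F_t\Big]\le\exp\big(-\tfrac12\lambda^r\langle u_t,P_*^rf\rangle\big).$$
*For finite $n$ the bound holds without the terms in $F$, up to an additive error. For fixed $f,r,D$, this error tends to zero as $n\to\infty$, uniformly in $\lambda$ and in the process.*

*Proof.* Put $f_0=f$ and $f_{s+1}=\lambda(1-C\lambda^s\|P^sf\|_\infty)P_*f_s$, with $C$ from (6). Then
$$\tfrac12\lambda^sP_*^sf\le f_s\le\lambda^sP^sf,\qquad f_{s+1}\le\Psi(Pf_s).$$
Because $u-F=Z$, equation (5) gives
$$\mathbb E[e^{-\langle u_{t+1}-F_{t+1},f_s\rangle}\mid\mathcal F_t]\le e^{-\langle u_t,f_{s+1}\rangle}.$$
Iterating this proves the first claim.

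For binomial spike numbers, (5) becomes an upper bound with $\bar u_t$ in place of $u_t$. If $\bar u_t\ne u_t$ somewhere on the support of $Pf_s$, that bound is exponentially small in $n$. Otherwise the one-step inequality is unchanged. ∎

We often use the following consequence. Let $r\le T$ and $\epsilon T\le2$. Suppose that the walk with kernel $P$, started anywhere in $B$, has probability at least $p$ of staying in $D^\circ$ and being in $B'$ after $r$ steps. Taking $f=\theta1_{B'\cap D^\circ}/T$ gives, for $a\ge0$,
$$\mathbb P(u_{t+r}(B')\le aT\mid\mathcal F_t)\le e^{\theta a}\big[e^{-cp\,u_t(B)/T}+o(1)\big].\tag{7}$$
The error $o(1)$ refers to $n\to\infty$ and is absent for $n=\infty$.

**Lemma 3.** *Let $n=\infty$ and $Vf=Pf-c_0(Pf)^2$. If $0\le f\le\theta$ is finitely supported in $D^\circ$, then*
$$\mathbb E[e^{-\langle u_{t+1},f\rangle}\mid\mathcal F_t]\ge e^{-\langle u_t,Vf\rangle}-C\langle J_t,f\rangle .$$

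*Proof.* Condition on $\mathcal F_t$. Put $X=\langle Z_{t+1},f\rangle$ and $y=\langle u_t,(Pf)^2\rangle$. Under the law $\widetilde{\mathbb P}$ tilted by $e^{-X}$, the spike numbers remain independent and Poisson, with means multiplied by $e^{\mp qPf}$. For small $\theta$, the variable $X$ then has mean at least $cy$ and variance at most $Cy$.

For a large constant $a$, Chebyshev's inequality gives
$$\widetilde{\mathbb P}(X<-a)\le\frac{Cy}{(a+cy)^2}\le\tfrac12\min\{c_0y,1\}.$$
Hence $\widetilde{\mathbb P}(X\ge-a)\ge e^{-c_0y}$. By (5) and (6),
$$\mathbb E[e^{-X};X\ge-a]\ge e^{-\langle u_t,Vf\rangle}.$$
Finally, on $\{X\ge-a\}$ we have $e^{-\langle u_{t+1},f\rangle}\ge e^{-X}-e^a\langle F_{t+1},f\rangle$. ∎

### Mass, force and support

**Lemma 4.** *Let $n=\infty$ and $\lambda=1$. Let the process be driven in a cube $Q$ of side at least $L$, with $L$ large. Let $Q'$ be concentric with $Q$, with at most $7/8$ of its side. Suppose that $\sigma\le L^2$ is a stopping time and $u_t(Q)\le U$ for $t<\sigma$, where $U\ge L$. Then*
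$$\mathbb E\sum_{t<\sigma}\big[J_t(Q')+G_{t+1}(Q')+|\partial A_t\cap Q'|\big]\le CU .$$

*Proof.* Choose $\chi$ with $1_{Q'}\le\chi\le1_{Q^\circ}$ and $|P\chi-\chi|\le C/L^2$. By (2),
$$\mathbb E\sum_{t<\sigma}\langle J_t,\chi\rangle\le\mathbb E[\langle u_\sigma,\chi\rangle;\sigma>0]+CU .$$
The variable $\langle u_\sigma,\chi\rangle$ is at most $q$ times the largest number of spikes in $Q$ at a time before $\sigma$. Each such number is conditionally Poisson with mean at most $CU$. Their maximum therefore has expectation at most $CU+CL^2e^{-cU}\le CU$.

This bounds the first term, and Lemma 1 bounds the second. For the third, sum (4) and note that $|A_\sigma\cap Q'|\le qU$ when $\sigma>0$. ∎

**Lemma 5.** *Let $d=1$ and $n=\infty$. Let $H$ be an interval whose $h$-neighbourhood $H^h$ lies in $D^\circ$, where $h\ge8$ is an integer. For every bounded stopping time $\sigma$,*
$$\mathbb E\sum_{h^2\le t<\sigma}|A_t\cap H|\le C\,\mathbb E\sum_{0\le t<\sigma}\Big[\frac{u_t(H^h)}h+hJ_t(H^h)\Big].$$

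*Proof.* Let $w=a/\theta+s+y^2$ and $\varphi_s(y)=a/w$. Then
$$|P\varphi_s-\varphi_{s+1}|\le Ca/w^2,\qquad (P\varphi_s)^2\ge a^2/(9w^2).$$
So $V\varphi_s\le\varphi_{s+1}$ for a large constant $a$. Put $f_s(y)=\chi(y/h)\varphi_s(y)$, where $\chi$ is smooth and $1_{[-1/2,1/2]}\le\chi\le1_{[-3/4,3/4]}$. Then
$$Vf_s\le f_{s+1}+Ch^{-4}1_{[-h,h]},\qquad \|f_s\|_1\le C(1+s)^{-1/2},\qquad f_0(0)=\theta .$$

Let $f^x_s$ be the translate of $f_s$ to $x$. We have $1_{\{x\in A_t\}}\le C(1-e^{-\langle u_t,f_0^x\rangle})$. Applying Lemma 3 backwards $h^2$ times gives
$$\begin{aligned}
c\,\mathbb P(x\in A_t,\ t<\sigma)\le{}&\mathbb E[\langle u_{t-h^2},f^x_{h^2}\rangle;\ t-h^2<\sigma]\\
&+C\sum_{s=1}^{h^2}\mathbb E\big[h^{-4}u_{t-s}([x-h,x+h])+\langle J_{t-s},f^x_{s-1}\rangle;\ t-s<\sigma\big].
\end{aligned}$$
Sum over $x\in H$ and over $t$. ∎

### Fronts cannot persist

Fix $K\ge1$ and $\eta>0$. We say that there is a *front* at time $t$ if
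$$u_t(Q_2)\ge\eta L^2\qquad\text{and}\qquad|Q_2\setminus A_t|\ge\eta L^d .$$
To avoid rounding, we let $L\to\infty$ through the factorials.

**Proposition 6.** *Let $n=\infty$ and $\lambda=1$, and let the process be driven in $Q_5$. Let $\sigma\le L^2$ be a stopping time with $u_t(Q_5)\le KL^2$ for $t<\sigma$. Then the expected number of times $t<\sigma$ with a front is $o(L^2)$, uniformly in the process and in $\sigma$.*

*Proof for $d\ge2$.* Fix $g\ge1$. Call $t<\sigma$ *rough* if $|\partial A_t\cap Q_4|>g$. By Lemma 4, in every dimension,
$$\mathbb E\,\#\{\text{rough times}\}\le CKL^2/g.\tag{8}$$
The isoperimetric inequality in a cube [14] states that
$$\min\{|S|,|Q_2\setminus S|\}\le C|\partial S\cap Q_2|^{d/(d-1)}\qquad(S\subset Q_2).$$
So at a non-rough time before $\sigma$, one of $A_t\cap Q_2$ and $Q_2\setminus A_t$ has at most $Cg^2$ sites. Fix an integer $r>Cg^2$.

At a non-rough front, for large $L$, the small set must be $A_t\cap Q_2$. Some $x\in Q_2$ then has $u_t(x)\ge\eta L^2/(Cg^2)$. By (7), with conditional probability at least $1/2$, all sites of $Q_2$ within distance $r$ of $x$ belong to $A_{t+r}$.

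Activity spreads by at most one site per step, so $|Q_2\setminus A_{t+r}|$ is still of order $L^d$. On that event, either $t+r$ is rough or $t+r\ge\sigma$. The expected number of front times is therefore at most $CKL^2/g+2r$, and $g$ is arbitrary. ∎

The case $d=1$ is proved in the Supplementary material.

### Block construction

**Lemma 7.** *For every $\delta>0$ there are $K_0,L,T,n_0$ and $\epsilon_0>0$ with the following property. Call a translate of $Q_1$ good if its mass is at least $K_0T$. Let $\epsilon\le\epsilon_0$ and $n\ge n_0$, and let the process be driven in $Q_6$. If $Q_1$ is good at time $0$, then both cubes $Q_1\pm Le_1$ are good at time $2T$ with probability at least $1-12\delta$.*

*Proof.* Let $B$ be one of the two targets. Put $T=\eta L^2$, with $\eta\le1/4$ rational, and suppose that $\epsilon\le1/T$. By (7) we can choose constants as follows, for large $L$ and then large $n$.

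- **(a)** Choose $K_0$ so that $\mathbb P(u_t(Q_2)<T)\le\delta$ for every $t\le T$. This uses only that the process is driven in $Q_5$.
- **(b)** Choose $K_1$ so that, if $u_t(B)\ge K_1T$ at a time $t\le T$, then $B$ is good at time $2T$ with conditional probability at least $1-\delta$.
- **(c)** Choose $K$ so that $u_t(Q_5)\ge KL^2$ at a time $t\le T$ has the same consequence.

In (a) and (b), the random-walk probability $p$ is bounded below independently of $\eta$. Hence $K_0$ and $K_1$ do not depend on $\eta$. In (c), the walk has at least $\eta L^2$ steps, so $p$ is bounded below in terms of $\eta$.

Let $\sigma$ be the first time at which (b) or (c) applies, capped at $T$. It suffices to prove that $\mathbb P(\sigma=T)\le5\delta$.

First take $n=\infty$ and $\lambda=1$. Let $B'$ be concentric with $B$, with half its side. At each $t<\sigma$, at least one of three things happens: $u_t(Q_2)<T$, or $A_t$ covers more than half of $B'$, or there is a front. By (a), the expected number of times of the first kind is at most $\delta T$.

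For $d\ge2$ the second kind is impossible when $\eta$ is small, because $|A_t\cap B'|\le K_1\eta L^2$. For $d=1$, apply Lemma 4 in $B$ and Lemma 5 with $h=\lfloor\sqrt{\delta T}\rfloor$. This gives
$$\mathbb E\sum_{h^2\le t<\sigma}|A_t\cap B'|\le CK_1T\sqrt{T/\delta}.$$
The expected number of times of the second kind is thus at most $\delta T+CK_1T\sqrt{\eta/\delta}$. Fix $\eta$ so that this is at most $2\delta T$, and then fix $K$.

Proposition 6 now gives $T\,\mathbb P(\sigma=T)\le3\delta T+o(L^2)$. Fix $L$ so that $\mathbb P(\sigma=T)\le4\delta$ for all such processes driven in $Q_5$.

Before $\sigma$, the configuration in $Q_5$ takes only finitely many values. The supremum of $\mathbb P(\sigma=T)$ over driven processes is computed by a backward recursion with $T$ steps. It is therefore continuous in the one-step laws from these configurations. Those laws converge in total variation as $\epsilon\to0$ and $n\to\infty$, which proves the claim. ∎

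**Proof of Theorem 1.** Consider the sites $(i,j)$ with $i+j$ even and $j\ge0$. Declare $(i,j)$ *closed* if $Q_1+iLe_1$ is good at time $2Tj$, but one of its two targets is not good at time $2T(j+1)$. All other sites are *open*.

We need a joint bound for closed sites. For $D=Q_6+iLe_1$, let $w_{2T}$ be the indicator that a target is not good. Working backwards, let $\bar w_{t+1}$ be the supremum of $w_{t+1}$ over the values on $D\setminus D^\circ$, and put
$$w_t(u)=\mathbb E[\bar w_{t+1}(u_{t+1})\mid u_t=u].$$
Then $w_0$ is the supremum, over driven processes, of the probability that a target is not good. By Lemma 7, it is at most $12\delta$ when $Q_1+iLe_1$ is good.

The variable $\bar w_{t+1}(u_{t+1})$ depends only on the spikes in $D$. For disjoint cubes these spikes are conditionally independent, so the product of the corresponding $w_t(u_t)$ is a supermartingale. Conditioning row by row, any $m$ sites at mutual $\ell^\infty$ distances greater than $12$ are all closed with probability at most $(12\delta)^m$.

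We now use the standard contour estimate for oriented percolation ([15, §10] and [16, Section 4 and Appendix]). Under this bound, with $\delta$ small, any $R$ consecutive sites of a row contain the start of an infinite open path with probability at least $1-2^{-R}$.

A single active excitatory neuron creates a good cube with probability at least $c$. Indeed, it is enough that its column next emits at least $K_0T$ excitatory spikes and that no inhibitory neuron fires. An infinite open path from that cube gives (i).

When all neurons are initially active and $k$ is large, all cubes are good. Apply the contour estimate with time reversed, treating negative rows as open. It shows that $R$ consecutive cubes of a row are all bad with probability at most $2^{-R}$. A silent region shrinks by at most $2T$ sites on each side between rows. Hence (3) holds at all times, and so in every limit state. In particular, $k\bar s=\gamma\mathbb E\bar u\ge c$.

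Finally, $\bar u_{t+1}\le|Z_{t+1}|$ and $\operatorname{Var}(Z_{t+1}\mid\mathcal F_t)\le\gamma P\bar u_t$. In a limit state, this gives $\mathbb E\bar u^2\le\lambda^2\mathbb E\bar u^2+\gamma\mathbb E\bar u$. Therefore
$$\mathbb E\bar u^2\le\frac\gamma\epsilon\,\mathbb E\bar u,\qquad k\bar s\le\frac{\gamma^2}\epsilon.\tag{9}$$
This completes the proof. ∎

### Stationary activity

**Proof of Theorem 2.** Fix $\epsilon$ and take limit states with $k\to\infty$. By (9), a subsequence converges to a stationary, translation-invariant law of the model with $n=\infty$. This law has a finite second moment and satisfies (3). Also $k\bar s\to\gamma\rho$, where $\rho=\mathbb Eu(0)\ge c$. It suffices to bound $\rho$ for every such law.

Extend the process to all $t\in\mathbb Z$. Taking expectations in (2) gives
$$\mathbb EF(0)=\epsilon\rho.\tag{10}$$

*Upper bounds.* Let $S_t=1_{\{F_t>0\}}$ and $\pi=\mathbb ES_0(0)$. By Lemma 1 and (10), $\pi$ is comparable with $\epsilon\rho$. Put $p_s=P^s1_{\{0\}}$ and
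$$\mathcal G=\sum_{s\ge0}\lambda^s\|p_s\|_\infty,\qquad U=\sum_{s\ge0}\lambda^s\langle S_{-s},p_s\rangle .$$
Apply Lemma 2 with $f=\theta\mathcal G^{-1}1_{\{0\}}$ and let $r\to\infty$. Since $F\ge S$, and $u_0(0)=0$ whenever $S_0(0)=1$, we obtain
$$\mathbb E\big[S_0(0)\,e^{\theta U/(2\mathcal G)}\big]\le1.$$
Jensen's inequality then yields
$$\mathbb E[U\mid S_0(0)=1]\le C\mathcal G\log(1/\pi).$$

The kernel $\lambda^{|s|}p_{|s|}(y)$ is positive definite on $\mathbb Z\times\mathbb Z^d$. Indeed, its Fourier transform is $(1-z^2)/|1-ze^{i\nu}|^2$, with $z=\lambda\hat p_1\in(-1,1)$. Its pairing with the covariance function of $S$ is therefore nonnegative, and
$$2\,\mathbb E[S_0(0)U]\ge\sum_{s\in\mathbb Z,\,y}\lambda^{|s|}p_{|s|}(y)\,\mathbb E[S_0(0)S_s(y)]\ge\frac{\pi^2}\epsilon .$$
Combining the two bounds gives $\rho\le C\mathcal G\log(1/\epsilon)$. Since $\|p_s\|_\infty\le C(1+s)^{-d/2}$, the sum $\mathcal G$ is at most $C\epsilon^{-1/2}$, $C\log(1/\epsilon)$ and $C$ for $d=1$, $d=2$ and $d\ge3$, respectively.

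*Lower bound for $d=1$.* Apply Lemma 5 on long intervals of space and time, and use (10). This gives
$$c\le\mathbb P(u(0)>0)\le C(\rho/h+h\epsilon\rho).$$
Take $h=\lceil\epsilon^{-1/2}\rceil$.

*Lower bounds for $d\ge2$.* By (4), (10) and Lemma 1, $\mathbb P(0\in\partial A)=\mathbb EG(0)\le C\epsilon\rho$. A cube that contains both active and inactive sites meets $\partial A$. So (3) and Lemma 1 give
$$\mathbb P(u(0)=0)\le Ce^{-cR}+CR^d\epsilon\rho,\qquad\mathbb P(1\le u(0)\le j)\le C\mu^j\epsilon\rho .$$
Choose $R=\lceil\log^2(1/\epsilon)\rceil$, and choose $j$ with $\mu^j$ of order $\epsilon^{-1/2}$. Using the upper bound on $\rho$, we get $\mathbb Ee^{-\theta u(0)}\le\epsilon^c$ for small $\epsilon$.

Now put $f=\theta1_{\{0\}}$, $a_s=\|V^sf\|_1$ and $r=\lceil\epsilon^{-1/2}\rceil$. Iterating Lemma 3 and using Jensen's inequality gives
$$\mathbb Ee^{-\theta u(0)}\ge e^{-\rho a_r}-Cr\epsilon\rho .$$
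Hence $\rho a_r\ge c\log(1/\epsilon)$. Since $a_r\le\theta$, this settles $d\ge3$.

For $d=2$, we show by induction that $a_s\le M/\log(s+2)$ for a large constant $M$. The definition of $V$ gives
$$a_{s+1}=a_s-c_0\|PV^sf\|_2^2,\qquad\sum_y|y|^2PV^sf(y)\le C\sum_{s'\le s}a_{s'} .$$
The inductive step is immediate unless $a_s>M/\log(s+3)$. In that case the second moment above is at most $C(s+1)a_s$. Half of the mass of $PV^sf$ then lies within distance $C\sqrt{s+1}$ of the origin. By Cauchy–Schwarz,
$$a_{s+1}\le\frac M{\log(s+2)}-\frac{cM^2}{(s+1)\log^2(s+3)}\le\frac M{\log(s+3)}$$
when $M$ is large. Thus $\rho\ge c\log^2(1/\epsilon)$. ∎

### Correlations and fluctuations

**Proof of Theorem 3.** (i) Distinct neurons are independent given $u_t$. By (9), their covariance has modulus at most
$$(\gamma/k)^2\,\mathbb E\bar u^2\le\gamma^2\bar s/(\epsilon k).$$
Each has variance $\bar s(1-\bar s)$. This gives the bound $2\gamma^2/(\epsilon k)$ when $\bar s\le1/2$. Otherwise that bound exceeds one, again by (9).

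(ii) Work first in a stationary law with $n=\infty$, as above. Let $B$ be the cube, and iterate (2) for $r=R^2\le1/\epsilon$ steps:
$$u_0(B)=\lambda^r\langle u_{-r},P^r1_B\rangle+X+Y,$$
where
$$X=\sum_{s<r}\lambda^s\langle\Xi_{-s},P^s1_B\rangle,\qquad Y=\sum_{s<r}\lambda^s\langle F_{-s},P^s1_B\rangle .$$
The martingale sum $X$ is centred and orthogonal to the first term, and
$$\mathbb EX^2=q\gamma\rho\sum_{s<r}\lambda^{2s}\|P^{s+1}1_B\|_2^2\ge c\rho R^{d+2}.$$
Lemma 1 and (10) give $\|Y\|_2\le CR^{d+2}\sqrt{\epsilon\rho}$. Taking the covariance of $u_0(B)$ with $X$ shows that
$$\sqrt{\operatorname{Var}u_0(B)}\ge\|X\|_2-\|Y\|_2\ge c\sqrt{\rho R^{d+2}}\qquad\text{if }R^{d+2}\le c/\epsilon .$$

For finite $k$, we have $\operatorname{Var}N_R\ge(\gamma/q)^2\operatorname{Var}\bar u(B)$ and $\mathbb EN_R=(\gamma/q)R^d\,\mathbb E\bar u$. Fatou's lemma and convergence of the means transfer the bound to all large $k$. Only finitely many $R$ occur for each $\epsilon$, so we can choose $k_1(\epsilon)$ to serve for all of them. ∎

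## Supplementary material

We prove Proposition 6 for $d=1$. Throughout, $n=\infty$, $\lambda=1$, and $K,\eta,\sigma$ are as in that proposition. Fix $g\ge1$. The constants $c_g,C_g$ may also depend on $g$.

### 1 Coarse-grained mass

Let $\ell=\omega L$, where $1/\omega$ is a large integer. The notation $o(1)$ refers to $L\to\infty$ with $\omega$ fixed. Choose a smooth $\chi$ with $1_{[-3,3]}\le\chi\le1_{[-4,4]}$. For integers $|j|\le2/\omega$, put
$$\phi_j(x)=\chi(x/L)\operatorname{sech}(x/\ell-j),\qquad m_j=\frac{\langle u_t,\phi_j\rangle}{\ell^2},\qquad v_j=\frac{\langle u_t,\phi_j^2\rangle}{\ell^2}.$$
There are at most $5/\omega$ indices, and $\sum_j\phi_j\le5$. Consecutive $m_j$ differ by a factor of at most $e$. Before $\sigma$ we have $v_j\le m_j\le K/\omega^2$. Taylor's formula gives
$$\ell^2(P\phi_j-\phi_j)=\tfrac13\phi_j-\tfrac23\phi_j^3+\big(O(e^{-1/\omega})+o(1)\big)1_{Q_5}.\tag{S1}$$

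### 2 Bursts of failures

Given an integer $W$, put $h=\ell/(10W)$ and $r=4h^2$. We say that there is a *burst* at $(t,j)$ if $\sigma\le t+r$ or
$$\sum_{t\le s<t+r}\langle G_{s+1},\phi_j\rangle\ge20gr .$$

**Lemma 8.** *There are $W$ and $\Theta\ge1$, depending only on $g$ and $\alpha$, with the following property. For every $b\in(0,1)$ there is $m_0\ge2$ such that, for small $\omega$ and then large $L$,*
$$\mathbb P(\text{burst at }(t,j)\mid\mathcal F_t)\ge e^{-\Theta m_j}$$
*whenever $t<\sigma$, $m_j\ge m_0-1$ and $v_j\ge bm_j$.*

It will be essential that $\Theta$ does not depend on $b$.

*Proof.* We cut the active region into many pieces by lowering the firing rates in suitable gaps. This is a discrete form of Dawson's change of measure [17].

Shift coordinates so that $t=0$ and $j\ell=0$. Write $m=m_j$, $\phi=\phi_j$ and $M=mW^2$. For $0\le i<W$, define the *islands* and the *gaps*
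$$B_i=10hi+[-h,h],\qquad H_i=10hi+[4h,6h].$$
They lie in $[-h,\ell]$, where $\phi\ge1/2$.

Let $\tau$ be the minimum of $\sigma$ and the first time $s$ with $\sum_{s'=1}^s\langle G_{s'},\phi\rangle\ge20gr$. A burst is the event $\{\tau\le r\}$. One step adds at most $C\ell$ to this sum, so for large $L$,
$$\sum_{s<\tau\wedge r}\langle G_{s+1},\phi\rangle\le Cgh^2.\tag{S2}$$
No constant $C$ in this proof depends on $W$.

*The change of measure.* Choose a smooth function $\zeta:[0,4]\times\mathbb R\to[0,1]$ such that:

- $\zeta=0$ on each $[2,4]\times(10i+[3,7])$;
- $\zeta=1$ outside the sets $[1,4]\times(10i+[2,8])$;
- its first two derivatives are bounded by an absolute constant.

Put
$$\Upsilon=\big(\zeta+(1-\zeta)M^{-1/4}\big)^{-4}\in[1,M],\qquad w_s(x)=\phi(x)\,\Upsilon(s/h^2,x/h).$$
The first two derivatives of $\Upsilon$ are bounded by $C\Upsilon^{3/2}$, and $M$ is bounded independently of $L$. For large $L$, we therefore have on $[0,\ell]$
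$$Pw_{s+1}\le(1+C_1\Upsilon^{1/2}h^{-2})\,w_s,$$
with $C_1$ an absolute constant.

Define $\kappa_s(x)=C_1\Upsilon^{1/2}h^{-2}$ when $h^2/2\le s<\tau\wedge r$ and $x\in10hi+(h,9h)$ for some $i$. Put $\kappa_s(x)=0$ otherwise. Let $\mathbb Q$ be the law under which both Poisson means at $(s,x)$ are multiplied by $1-\kappa_s(x)$. Its density is the product of the Poisson likelihood ratios.

For large $L$ we have $\kappa\le1/2$, so Lemma 1 holds under $\mathbb Q$, with $J$ computed under $\mathbb Q$. Lemma 3 also holds, because replacing $u$ by $(1-\kappa)u$ increases $e^{-\langle u,Vf\rangle}$. Hence Lemma 5 holds too.

*The gaps are rarely covered.* Where $\kappa_s>0$, we have $(1-\kappa_s)Pw_{s+1}\le w_s$. Elsewhere, for $s<\tau\wedge r$, we have $Pw_{s+1}=P\phi$, and (S1) applies.

Let $X_s=\mathbb E_{\mathbb Q}[\langle u_s,w_s\rangle;s<\tau]$. For small $\omega$ and large $L$,
$$X_{s+1}\le(1+\ell^{-2})X_s+1+M\,\mathbb E_{\mathbb Q}[\langle J_s,\phi\rangle;s<\tau].$$
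Here $X_0=m\ell^2=100Mh^2$ and $r\le\ell^2$. By (S2) and Lemma 1,
$$X_s\le CMgh^2\qquad(s\le r).\tag{S3}$$

For $s\ge2h^2$, the weight $w_s$ is at least $M/2$ on $\bigcup_iH_i^h$. The expected mass there, on $\{s<\tau\}$, is thus at most $Cgh^2$. Lemma 5, started at time $2h^2$, gives
$$\mathbb E_{\mathbb Q}\sum_{3h^2\le s<\tau\wedge r}\ \sum_i|A_s\cap H_i|\le Cgh^3 .$$
So the expected number of these pairs $(s,i)$ with $H_i\subset A_s$ is at most $Cgh^2$.

*The islands are rarely empty.* Since $v_j\ge bm$, the set $\{\phi\ge b/2\}$ has initial mass at least $bm\ell^2/2$. This set lies within distance $\ell\log(4/b)$ of the origin.

Apply (7) over the first $h^2/2$ steps, during which $\kappa=0$, to carry mass to the middle half of $B_i$. Then apply (7) inside $B_i$, where $\kappa$ always vanishes. The random-walk probabilities are bounded below in terms of $b$ and $W$ alone. If $m_0$ is large, we obtain
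$$\mathbb Q(A_s\cap B_i=\emptyset)\le1/W\qquad(3h^2\le s<r).$$

*A burst is likely under $\mathbb Q$.* If $A_s$ meets $B_i$ and does not cover $H_i$, then $\partial A_s$ meets $10hi+[-h,6h]$. These intervals are disjoint. On $\{\tau>r\}$, equations (4) and (S2) give
$$\sum_{3h^2\le s<r}|\partial A_s\cap[-h,\ell]|\le Cgh^2 .$$
There are $Wh^2$ pairs $(s,i)$. Each has a covered gap, an empty island or a boundary site. Hence
$$Wh^2\,\mathbb Q(\tau>r)\le Cgh^2 .$$
Fix $W\ge2Cg$. Then $\mathbb Q(\tau\le r)\ge1/2$.

*The cost.* Multiplying a Poisson mean $a$ by $1-\kappa$ costs relative entropy at most $a\kappa^2$. Since $\kappa_s^2\le Ch^{-4}w_s$, the bound (S3) shows that the relative entropy $\mathcal H$ of $\mathbb Q$ with respect to $\mathbb P$ is at most $CgW^2m$.

The inequality $\mathcal H\ge\mathbb Q(E)\log(1/\mathbb P(E))-\log2$ now gives
$$\mathbb P(\tau\le r)\ge\tfrac14e^{-2\mathcal H}\ge e^{-\Theta m},\qquad\Theta=CgW^2 .\qquad∎$$

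### 3 Edges produce bursts

Take $b=1/(24\gamma\Theta)$ and the corresponding $m_0$. We say that there is an *edge* at time $t$ if $m_j\in[m_0,3m_0]$ for some $j$.

For small $\omega$, every non-rough front before $\sigma$ has an edge. Indeed, $Q_2\setminus A_t$ then has at most $g$ components, so one of them has length at least $\eta L/g$. For the index nearest to its midpoint,
$$m_j\le CK\omega^{-2}e^{-\eta/(2g\omega)}<m_0 .$$
On the other hand, $\sum_jm_j\ge\eta/(2\omega^2)$, so some $m_j$ is at least $\eta/(10\omega)>m_0$. Consecutive values differ by a factor less than $3$, which proves the claim.

Now define
$$\psi(m)=\tanh(\Theta(m-m_0)),\qquad\Phi_t=\sum_j\psi(m_j).$$
Fix $t<\sigma$ and let $\Delta=\langle Z_{t+1},\phi_j\rangle/\ell^2-m_j$. The next value of $m_j$ is at least $m_j+\Delta$. Conditionally on $\mathcal F_t$, equation (S1) and the Poisson moments give
$$\ell^2\,\mathbb E\Delta\ge\tfrac13m_j-v_j-CK\omega^{-2}e^{-1/\omega}-o(1),$$
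$$\ell^2\,\mathbb E\Delta^2=3\gamma v_j+o(1),\qquad\ell^2\,\mathbb E|\Delta|^3=o(1).$$
Up to the resulting errors, $\ell^2$ times the expected increment of $\psi(m_j)$ is at least
$$\psi'(m_j)\big(\tfrac13m_j-v_j\big)+\tfrac32\gamma\,\psi''(m_j)v_j.\tag{S4}$$

Recall that $\gamma=\gamma_c>1$, and note that $|\psi''|\le2\Theta\psi'$. There are three cases.

1. If $m_j<m_0-1$, then $\psi''(m_j)\ge\psi'(m_j)$. So (S4) is at least $\psi'(m_j)m_j/3$.
2. If $v_j<bm_j$, the terms in $v_j$ total at least $-4\gamma\Theta\psi'(m_j)v_j$. So (S4) is at least $\psi'(m_j)m_j/6$.
3. Otherwise Lemma 8 applies. Since $\psi'(m)\le C_ge^{-2\Theta m}$, the expression (S4) is at least $\psi'(m_j)m_j/6-C_ge^{-\Theta m_j}$.

For $t<\sigma$, let $N_t$ be the number of indices $j$ with a burst at $(t,j)$. Put $N_t=0$ for $t\ge\sigma$. Then $N_t\le5/\omega$, and $N_t$ is $\mathcal F_{t+r}$-measurable. Summing over $j$ and using Lemma 8 gives, for $t<\sigma$,
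$$\begin{aligned}
c_g1_{\{\text{edge at }t\}}\le{}&\ell^2\,\mathbb E[\Phi_{t+1}-\Phi_t\mid\mathcal F_t]+C_g\,\mathbb E[N_t\mid\mathcal F_t]\\
&+C_gK\omega^{-3}e^{-1/\omega}+o(1).
\end{aligned}\tag{S5}$$

### 4 Choice of scale

It remains to find a scale at which bursts are rare. For a time interval $I$, let
$$\mathcal L(I)=\frac1{|I|}\sum_{t\in I,\ t<\sigma}G_{t+1}(Q_4).$$
By Lemma 4, $\mathbb E\,\mathcal L([0,L^2))\le CK$.

Fix $\beta\in(0,1/20)$ and an integer $i_0$. Put $r_0=L^2$. Choose $\omega_1,\dots,\omega_{i_0}$ in turn, and write $r_i=4(\omega_iL/(10W))^2$. We require that each $\omega_i$ be small enough for Sections 2 and 3, that $r_{i+1}$ divide $r_i$, and that
$$\omega_{i+1}L^2\le\beta^2r_i,\qquad K\omega_{i+1}^{-3}e^{-1/\omega_{i+1}}\le\beta .$$
These conditions on the $\omega_i$ do not depend on $L$.

At level $i$, partition $[0,L^2)$ into intervals of length $r_i$. Let $e_i$ be the average of $\mathbb E(\mathcal L(I)-g)^+$ over these intervals. By convexity, $0\le e_i\le e_{i+1}\le CK$. Hence some $i<i_0$ satisfies
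$$e_{i+1}-e_i\le CK/i_0.\tag{S6}$$
Use $\omega=\omega_{i+1}$ and $r=r_{i+1}$, and let $I$ be an interval of level $i$. Then $r/\omega\le\ell^2/\omega\le\beta^2|I|$. Define the event
$$E_I=\Big\{\sum_{t\in I}N_t>\beta|I|\Big\}.$$

*Outside $E_I$, edges are rare.* Let $\tau_I$ be the first $t\in I$ for which $\sum_{t'\in I,\ t'\le t-r}N_{t'}>\beta|I|$. This is a stopping time, and it is infinite outside $E_I$. Moreover,
$$\sum_{t\in I,\ t<\tau_I}N_t\le\beta|I|+5r/\omega .$$
Sum (S5) over $t\in I$ with $t<\sigma\wedge\tau_I$, and use $|\Phi_t|\le5/\omega$. For large $L$ this gives
$$\mathbb E\,\#\{t\in I:\ t<\sigma,\text{ edge at }t\}\le|I|\,\big(C_g\beta+\mathbb P(E_I)\big).\tag{S7}$$

*The event $E_I$ is unlikely on average.* There are at most $2r$ times $t\in I$ before $\sigma$ for which $t+r\ge\sigma$ or $[t,t+r)\not\subset I$. They contribute at most $10r/\omega\le\beta|I|/2$ to $\sum_tN_t$.

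For every other $t\in I$ before $\sigma$, the window $[t,t+r)$ meets at most two intervals $I'\subset I$ of level $i+1$. Since $\sum_j\phi_j\le5$, one of them has $\mathcal L(I')\ge2gN_t$. For that interval, $(\mathcal L(I')-g)^+\ge N_t$. Each $I'$ is used by at most $2r$ values of $t$. So on $E_I$,
$$\operatorname*{avg}_{I'\subset I}\,(\mathcal L(I')-g)^+\ge\beta/4 .$$

Therefore, on $E_I$, either $\mathcal L(I)>g$ or the nonnegative variable
$$\operatorname*{avg}_{I'\subset I}\,(\mathcal L(I')-g)^+-(\mathcal L(I)-g)^+$$
is at least $\beta/4$. By Markov's inequality and (S6), the average of $\mathbb P(E_I)$ over $I$ is at most $CK/g+CK/(i_0\beta)$.

Combine this with (S7), with (8), and with the fact that non-rough fronts have edges. For large $L$, uniformly in the process,
$$L^{-2}\,\mathbb E\,\#\{t<\sigma:\text{ front at }t\}\le\frac{CK}g+C_g\beta+\frac{CK}{i_0\beta}.$$
Choose $g$ large, then $\beta$ small, then $i_0$ large. This proves Proposition 6 for $d=1$. ∎
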